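\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathcal U}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\done}{\hfill$\square$}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}

\title{\LARGE\bf A second-order maximum principle for the spectral radius of bilinear control systems, with an application to dwell times in positive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of maximizing the spectral radius of the transition matrix of $\dot x=(A+uB)x$, $|u|\le1$, at a fixed time. For positive systems, Hochma and Margaliot derived a second-order necessary condition for optimal bang-bang controls. It requires a simple Perron root and a switching function with finitely many zeros, and it tests only a subspace of the variations of the switching times. We prove a second-order maximum principle that holds for all real matrices, every measurable locally optimal control, and dominant eigenvalues of any Jordan structure. It strengthens both their bang-bang condition and their singular condition. When the dominant eigenvalues are simple, it is equivalent to optimality up to second order in $L^1$, and its strict form, which concerns controls with finitely many switchings, is sufficient for local optimality. The same holds blockwise for every positive system and every control other than the constants $\pm1$. As an application, we characterize the matrices $B$ such that, whenever $A\pm B$ are irreducible and Metzler, all optimal controls on long horizons are bang-bang with a dwell time independent of the horizon. For these systems, stability under arbitrary switching is equivalent to stability under one fixed positive dwell time.
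\end{abstract}

\section{Introduction}
Let $A,B\in\R^{n\times n}$, put $A_\pm:=A\pm B$, and consider the linear switched system
\begin{equation}\label{eq:sw}
\dot x(t)=A_{\sigma(t)}x(t),
\end{equation}
where $\sigma:\R_+\to\{+,-\}$ is piecewise constant. A basic question is whether \eqref{eq:sw} is globally uniformly asymptotically stable (GUAS) under arbitrary switching. This is the case if and only if all the solutions of the \emph{bilinear control system} (BCS)
\begin{equation}\label{eq:bcs}
\dot x=(A+uB)x
\end{equation}
tend to zero for every measurable control $u$ with values in $[-1,1]$; see \cite[Section~I]{HM}.

If $A_+$ and $A_-$ are Metzler, that is, have nonnegative off-diagonal entries, then \eqref{eq:bcs} is called a \emph{positive} BCS (PBCS). Already for a PBCS with $n=3$, stability cannot be decided by testing constant controls \cite{FMC}. One therefore looks for the controls that produce the fastest growth. This paper strengthens the high-order maximum principles (MPs) that Hochma and Margaliot \cite{HM} obtained for such controls. We first recall their results.

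\subsection{The variational approach}
Let $C(t,u)$ be the solution of $\dot C=(A+uB)C$, $C(0)=I$, and let $\rho(\cdot)$ denote the spectral radius. Fix $T>0$, and let $\U$ be the set of measurable functions $u:[0,T]\to[-1,1]$. We extend them periodically, and regard them also as functions on the circle $\T:=\R/T\mathbb Z$.

\begin{Problem}\label{prob}
Maximize $J(u):=\log\rho(C(T,u))$ over $u\in\U$.
\end{Problem}

A maximizer exists because the reachable set is compact \cite{Fil}, and it is called \emph{optimal}. A control is \emph{locally optimal} if it maximizes $J$ over some $L^1$ neighborhood of itself in $\U$.

Given $u^*\in\U$, write $C^*(t):=C(t,u^*)$, $M:=C^*(T)$, and $\rho^*:=\rho(M)$. A prime denotes transposition. For matrices $P,Q$, let
\[
P_t:=C^*(t)^{-1}PC^*(t),\qquad [P,Q]:=QP-PQ .
\]
Suppose that the system is positive and that $\rho^*$ is a simple eigenvalue of $M$, with right and left eigenvectors $v,w$ such that $w'v=1$. The first-order MP of Fainshil and Margaliot \cite{FM} states that an optimal $u^*$ equals the sign of the \emph{switching function} $w'B_tv$ at almost every time where this function is not zero.

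Now let $u^*$ be bang-bang with $k$ arcs: $0=t_0<\dots<t_k=T$, and $u^*=r_i\in\{-1,1\}$ on $(t_{i-1},t_i)$, with $r_{i+1}=-r_i$. Let $\PP^k:=\{\alpha\in\R^k:\sum_i\alpha_i=0\}$, and define
\[
G_i:=(A+r_iB)_{t_i},\qquad X(\alpha):=\sum_i\alpha_iG_i,\qquad Y(\alpha):=\sum_{i<j}\alpha_i\alpha_j[G_i,G_j].
\]
After conjugation by $C^*(t_1)$, the main result of \cite{HM} reads as follows.

\begin{Theorem}\label{thm:HM}\cite[Thm.~4]{HM}
Let $u^*$ be an optimal control of this form for a PBCS. Suppose that $\rho^*$ is simple and that the zeros of the switching function are $t_0,\dots,t_k$. Then $w'X(\alpha)v=0$ for all $\alpha\in\PP^k$, and
\begin{equation}\label{eq:HM}
w'Y(\alpha)v\le0\quad\text{for all }\alpha\in\QQ^k:=\{\alpha\in\PP^k:X(\alpha)v=0\}.
\end{equation}
\end{Theorem}

A separate result \cite[Thm.~3]{HM} states that if $u^*\equiv0$ is optimal for a PBCS and $\rho^*$ is simple, then
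\begin{equation}\label{eq:HMsing}
w'[B,[B,A]]v\le0 .
\end{equation}

Even under its own hypotheses, Thm.~\ref{thm:HM} can miss a second-order improvement of the control.

\begin{Example}\label{ex:two}
Let $T=2$,
$A=\left[\begin{smallmatrix}0&a\\a&0\end{smallmatrix}\right]$, and
$B=\left[\begin{smallmatrix}b&0\\0&-b\end{smallmatrix}\right]$,
where $a,b>0$ and $a^2+b^2=1$. Let $u_\epsilon$ equal $1$ on $(0,1+\epsilon)$ and $-1$ on $(1+\epsilon,2)$. Since $A_\pm^2=I$ and $\det C=1$,
\[
\cosh J(u_\epsilon)=\tfrac12\tr C(2,u_\epsilon)=a^2\cosh2+b^2\cosh2\epsilon .
\]
Hence $u^*:=u_0$ is not locally optimal. Its switching function on $[0,1]$ is
\[
w'B_tv=\frac{\tr(MB_t)}{2\sinh J(u^*)}=\frac{2a^2b^2\sinh1}{\sinh J(u^*)}\bigl(\cosh1-\cosh(2t-1)\bigr),
\]
and it changes sign under $t\mapsto t+1$. Thus the first-order MP holds. Also, $X(\alpha)=2\alpha_1B_{t_1}$ on $\PP^2$ and $B$ is invertible, so $\QQ^2=\{0\}$ and \eqref{eq:HM} holds too.\done
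\end{Example}

For problems with smooth data, second-order conditions are well developed. Bang-bang controls with finitely many switchings are treated in \cite{ASZ,OM}, and finite concatenations of bang and singular arcs in \cite{ABDL}. Conditions obtained from needle variations of singular controls go back to \cite{Jac,GK}. Agrachev and Beschastnyi \cite{AB} study the second variation along general extremals, using two-sided variations. Christof and Wachsmuth \cite{CW} obtain no-gap conditions in $L^1$ by passing to measures, and make them explicit when all the zeros of the switching function are nondegenerate. For the cost in Problem~\ref{prob}, Calvez, Gabriel, and Gaubert \cite{CGG} computed the second variation at a constant control. At a multiple eigenvalue this cost need not even be Lipschitz. First-order conditions at such eigenvalues, for analytic families of matrices, are due to Burke and Overton \cite{BO}.

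In Section~\ref{sec:main} we give one explicit second-order MP that requires neither positivity, nor simplicity, nor any structure of the control or of the zeros of the switching function (Thm.~\ref{thm:main}). For simple dominant eigenvalues, and blockwise for a PBCS with $u^*\not\equiv\pm1$, it detects every improvement of second order in $L^1$, and its strict form is sufficient (Thm.~\ref{thm:conv}). Since the MP does not presuppose a structure, it can be used to derive one, a goal stated in \cite[Section~IV]{HM}. For irreducible Metzler subsystems and long horizons, we determine exactly which matrices $B$ force a uniform dwell time for every $A$ (Thm.~\ref{thm:dwell}). Section~\ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}
Unless stated otherwise, $A$ and $B$ are arbitrary real matrices and $u^*$ is an arbitrary element of $\U$.

\subsection{Second-order MP for measurable controls}
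Call an eigenvalue $\lambda$ of $M$ \emph{dominant} if $|\lambda|=\rho^*$. Fix such a $\lambda$. Let $R(z):=(zI-M)^{-1}$, let $\ell(z):=\log(z/\lambda)$ with $\ell(\lambda)=0$, and let $\Res$ denote the residue at $z=\lambda$. Then $\Pi:=\Res R$ is the spectral projection of $\lambda$. The matrix $N:=\Res(\ell R)$ is nilpotent, and equals $\log(M/\lambda)$ on the range of $\Pi$. For $j\ge1$, define
\[
\mu_j(t):=\tr(N^{j-1}\Pi B_t),\qquad \beta_j(P,Q):=\Res\bigl(\ell^{\,j-1}\tr(RMPRQ)\bigr).
\]
We associate with $\lambda$ two switching functions $m_1:=\re\mu_1$ and $m_2:=\re\mu_2$, and two kernels, given for $s\le t\le s+T$ by
\[
K_1(s,t):=\re\beta_1(B_t,B_s),\qquad K_2(s,t):=\re\beta_2(B_t,B_s)-m_1(s)m_1(t).
\]
We show below that $m_j\in C^1(\T)$, and that $K_j$ defines a continuous symmetric function on $\T^2$.

If $\lambda$ is real and simple, with eigenvectors $v,w$ as above, then $R(z)=vw'/(z-\lambda)+D+O(z-\lambda)$, where $D$ is the Drazin inverse of $\lambda I-M$. In this case
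\begin{equation}\label{eq:simple}
m_1(t)=w'B_tv,\qquad \beta_1(P,Q)=\lambda w'PDQv+w'QDMPv .
\end{equation}

Let $S_+$ be the set of points of $\T$ that have no neighborhood on which $u^*=1$ a.e. These are the points near which the control can be increased. Define $S_-$ in the same way with $-1$ in place of $1$. Both sets are closed, and their union is $\T$. The \emph{switching set} $\Sigma:=S_+\cap S_-$ contains the ordinary switching times, their accumulation points, and every arc on which $|u^*|<1$.

Let $m\in C^1(\T)$, with zero set $Z$, and let $K$ be continuous and symmetric on $\T^2$. A \emph{critical direction} is a function $\xi:\T\to\R$, supported on a finite subset of $Z$, that is positive only at points of $S_+$ and negative only at points of $S_-$. Define
\begin{equation}\label{eq:Omega}
\Omega(\xi):=\sum_{s,t}K(s,t)\xi(s)\xi(t)-\frac12\sum_t|\dot m(t)|\,\xi(t)^2 .
\end{equation}
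We say that $u^*$ \emph{satisfies the MP for $(m,K)$} if
\begin{align}
u^*m&=|m|\quad\text{a.e.},\label{eq:first}\\
\Omega(\xi)&\le0\quad\text{for every critical direction }\xi.\label{eq:second}
\end{align}
Condition \eqref{eq:first} implies that $\Sigma\subseteq Z$. Every $\xi$ with finite support in $\Sigma$ is then critical.

\begin{Theorem}\label{thm:main}
Let $A,B\in\R^{n\times n}$, let $u^*\in\U$ be locally optimal for Problem~\ref{prob}, and let $\lambda$ be any dominant eigenvalue of $M$. Then $u^*$ satisfies the MP for $(m_1,K_1)$ and for $(m_2,K_2)$. Moreover,
\begin{equation}\label{eq:ident}
\im\mu_2\equiv0,\qquad \mu_j\equiv0\quad\text{for all }j\ge3 .
\end{equation}
\end{Theorem}

\begin{Remark}
For a simple eigenvalue only $(m_1,K_1)$ carries information. The first-order assertions \eqref{eq:first} and \eqref{eq:ident} are control versions of the trace conditions in \cite{BO}. The new assertion is \eqref{eq:second}.\done
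\end{Remark}

Both conditions in \cite{HM} follow from \eqref{eq:second}, in a stronger form.

\begin{Corollary}\label{cor}
Let $u^*$ and $\lambda$ be as in Thm.~\ref{thm:main}.
\begin{itemize}
\item[(a)] If $u^*$ is bang-bang with $k$ arcs, then for \emph{every} $\alpha\in\PP^k$ we have $\re\tr(\Pi X(\alpha))=0$ and
\begin{equation}\label{eq:bang}
\re\bigl(\tr(\Pi Y(\alpha))+\beta_1(X(\alpha),X(\alpha))\bigr)\le0 .
\end{equation}
\item[(b)] At every non-isolated point $t$ of $\Sigma$,
\[
\kappa(t):=\re\tr\bigl(\Pi\,[B,[B,A]]_t\bigr)\le0 .
\]
\end{itemize}
\end{Corollary}

Under the hypotheses of Thm.~\ref{thm:HM}, inequality \eqref{eq:bang} becomes
\begin{equation}\label{eq:bangsimple}
w'Y(\alpha)v+w'X(\alpha)(\rho^*I+M)DX(\alpha)v\le0\quad\text{for all }\alpha\in\PP^k .
\end{equation}
Its restriction to $\QQ^k$ is \eqref{eq:HM}. The Drazin inverse enters as in \cite{DN} and \cite[Prop.~2]{HM}. For $u^*\equiv0$ we have $\Sigma=\T$, and part (b) with $t=0$ gives \eqref{eq:HMsing}. Part (b) also applies wherever switching times accumulate.

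\begin{Example}
In Example~\ref{ex:two}, let $\xi(1)=1$ and $\xi=0$ elsewhere. By \eqref{eq:simple}, $K_1(1,1)=b^2\coth J(u^*)$. Also, $|\dot m_1(1)|=4a^2b^2\sinh^2(1)/\sinh J(u^*)$. Hence $\Omega(\xi)=b^2/\sinh J(u^*)>0$, and Thm.~\ref{thm:main} rules out $u^*$.\done
\end{Example}

\subsection{Converse results}
A shift $u^\theta(t):=u(t+\theta)$ replaces $C(T,u)$ by a similar matrix. A maximum can therefore be strict only up to shifts, and we put
\[
\dist(u):=\min_\theta\|u^\theta-u^*\|_1 .
\]
We say that $u^*$ satisfies the \emph{strict MP} for $(m,K)$ if it satisfies the MP, the set $Z$ is finite, $\dot m\ne0$ on $\Sigma$, and there is a point $t_0\in\Sigma$ such that
\[
\Omega(\xi)<0\quad\text{for every critical }\xi\ne0\text{ with }\xi(t_0)=0 .
\]
If $\Sigma$ is empty, we require this inequality for every critical $\xi\neq0$. We compare the MP and the strict MP with the following two properties, in which $u\in\U$ tends to $u^*$ in $L^1$:
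\begin{align}
J(u)&\le J(u^*)+o(\|u-u^*\|_1^2),\label{eq:weak}\\
J(u)&\le J(u^*)-c\dist(u)^2\quad\text{for some constant }c>0 .\label{eq:strong}
\end{align}

\begin{Theorem}\label{thm:conv}
Let $u^*\in\U$, and suppose first that all the dominant eigenvalues of $M$ are simple.
\begin{itemize}
\item[(a)] Property \eqref{eq:weak} holds if and only if $u^*$ satisfies the MP for $(m_1,K_1)$ at every dominant eigenvalue.
\item[(b)] If $u^*$ satisfies the strict MP for $(m_1,K_1)$ at every dominant eigenvalue, then \eqref{eq:strong} holds, so $u^*$ is locally optimal. Conversely, if $\Sigma$ is finite and nonempty, then \eqref{eq:strong} implies these strict MPs.
\end{itemize}
The simplicity assumption can be relaxed in two ways.
\begin{itemize}
\item[(c)] Consider a PBCS and a control $u^*\not\equiv\pm1$. Permute the coordinates so that $A$ is block triangular with irreducible diagonal blocks, counting $1\times1$ blocks as irreducible. Then (a) and (b) hold with no assumption on the spectrum, if the pairs $(m_1,K_1)$ are taken to be those of the Perron roots of the diagonal subsystems that attain $\rho^*$.
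\item[(d)] The first assertion of (b) remains true if some dominant eigenvalues are real with a single Jordan block of size two, provided that at each of these $u^*$ also satisfies the strict MP for $(m_2,K_2)$.
\end{itemize}
\end{Theorem}

In the setting of Thm.~\ref{thm:HM} with $k$ even, part (b) says that \eqref{eq:strong} holds exactly when $\dot m_1(t_i)\ne0$ for all $i$ and \eqref{eq:bangsimple} is strict for $\alpha\ne0$. The next example shows why the second pair is needed at a Jordan block.

\begin{Example}
Let $A+uB=\left[\begin{smallmatrix}u&1\\ b(1-u)&u\end{smallmatrix}\right]$ and $u^*\equiv1$. Then $\Pi=I$, $N=\left[\begin{smallmatrix}0&T\\0&0\end{smallmatrix}\right]$, $m_1\equiv2$, and $m_2\equiv-bT$. The strict MP for $(m_1,K_1)$ holds for every $b$. For $b>0$ the system is positive, and $u^*$ is not locally optimal by Thm.~\ref{thm:main}. For $b<0$ it is locally optimal by Thm.~\ref{thm:conv}(d).\done
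\end{Example}

\subsection{Dwell time of optimal controls in positive systems}
Write $x\gg0$ if all the entries of $x$ are positive. A bang-bang control or a switching signal has \emph{dwell time} $\tau$ if any two of its switching times are at least $\tau$ apart. This includes the constants $\pm1$. Consider the following condition on $B$ alone:
\begin{equation}\label{eq:H}
p,q\gg0\ \text{ and }\ q'Bp=0\quad\Longrightarrow\quad q'B^2p>0 .
\end{equation}
It holds if $B^2+bB$ is entrywise nonnegative and nonzero for some $b\in\R$. For instance, it holds for every nonzero diagonal $B$, for $B^2=I$, and on the open set where $B^2\gg0$.

\begin{Theorem}\label{thm:dwell}
Let $B\in\R^{n\times n}$, with $n\ge2$.
\begin{itemize}
\item[(a)] Suppose that \eqref{eq:H} holds, and let $A$ be any matrix such that $A\pm B$ are irreducible and Metzler. Then there exist $T_0,\tau>0$ such that for all $T\ge T_0$ every locally optimal control, extended periodically, is bang-bang with dwell time $\tau$, and its switching function $m_1$ has only simple zeros. Furthermore, \eqref{eq:sw} is GUAS if and only if its solutions tend to zero for every switching signal with dwell time $\tau$.
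\item[(b)] Suppose that \eqref{eq:H} fails. Then there is a matrix $A$, with $A\pm B$ irreducible and Metzler, for which $u\equiv0$ is optimal for every $T>0$. If $q'Bp=0$ and $q'B^2p<0$ for some $p,q\gg0$, then $A$ can be chosen so that, in addition, \eqref{eq:sw} is not GUAS although its solutions tend to zero for every switching signal with a positive dwell time.
\end{itemize}
\end{Theorem}

In case (a), the simplicity and finiteness assumptions of Thm.~\ref{thm:HM} are thus automatic for large $T$. Earlier bounds on the number of switchings, such as those in \cite{Sus,Sig}, rest on Lie bracket conditions involving both vector fields. Condition \eqref{eq:H} does not involve $A$. The next example shows that optimal controls can indeed switch in case (a).

\begin{Example}
Let $n=6$, let $A+I$ be the cyclic shift matrix, and let $B$ be diagonal with entries $\cos(\pi j/3)$, $j=1,\dots,6$. Put $\omega:=\sqrt3/2$ and $T:=2\pi/\omega$. At $u^*\equiv0$ we have $J(u^*)=0$ and $m_1\equiv0$. Expanding $D$ in a geometric series in \eqref{eq:simple} gives
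\[
K_1(s,t)=\sum_{j\in\mathbb Z}g(t-s+jT),\qquad g(r):=\tfrac12e^{-|r|/2}\cos\omega r .
\]
The Fourier transform of $g$ is $\hat g(\nu)=\sum_\pm(1+4(\nu\pm\omega)^2)^{-1}>0$, so $\hat g(0)=1/2$ and $\hat g(\pm\omega)>1$. Hence $\iint K_1(s,t)u(s)u(t)\,ds\,dt$ is at most $T/2$ for constant $u\in\U$, and exceeds $8T/\pi^2$ for $u(t)=\operatorname{sign}(\sin\omega t)$. Now replace $B$ by $\epsilon B$, with $\epsilon>0$ small. By the expansion \eqref{eq:fh} below, this square wave beats every constant control on the horizon $T$, and hence on all its multiples. For large multiples, the optimal controls are therefore nonconstant, and by Thm.~\ref{thm:dwell} they are bang-bang with a common dwell time.\done
\end{Example}

\section{Proofs}\label{sec:proofs}
There are two preliminary steps. We first expand certain smooth symmetric functions of the eigenvalues near $\lambda$. We then characterize second-order optimality for any functional with such an expansion. We repeatedly use the identities
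\begin{equation}\label{eq:ad}
\frac{d}{dt}P_t=[A+u^*(t)B,P]_t,\qquad P_{t+T}=M^{-1}P_tM .
\end{equation}

\subsection{Derivatives of a group of eigenvalues}
We use the contour integral method of perturbation theory \cite{Kato}. Let $d$ be the algebraic multiplicity of $\lambda$. For a small matrix $E$, write the eigenvalues of $M(I+E)$ near $\lambda$ as $\lambda e^{z_1},\dots,\lambda e^{z_d}$, with $z_l$ near zero. Define
\[
f_j:=\frac1j\sum_{l=1}^dz_l^j,\qquad \tilde\beta_j(P,Q):=\beta_j(P,Q)-\tr(N^{j-1}\Pi PQ).
\]

\begin{Proposition}\label{prop:eig}
The bilinear form $\tilde\beta_j$ is symmetric, and
\begin{equation}\label{eq:fE}
f_j=\tr(N^{j-1}\Pi E)+\tfrac12\tilde\beta_j(E,E)+O(\|E\|^3).
\end{equation}
If $M(I+E)=C(T,u^*+h)$, then
\begin{equation}\label{eq:fh}
f_j=\int_0^T\mu_jh\,dt+\iint_{0<s<t<T}\beta_j(B_t,B_s)h(s)h(t)\,ds\,dt+O(\|h\|_1^3).
\end{equation}
The function $\mu_j$ belongs to $C^1(\T)$, has a Lipschitz derivative, and is analytic on every closed arc on which $u^*$ is a.e.\ constant. The kernels $K_1,K_2$ define continuous symmetric functions on $\T^2$.
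\end{Proposition}

{\sl Proof.}
Let $\Gamma$ be a small circle around $\lambda$, and put $W:=RM=zR-I$. On $\Gamma$,
\[
\det(zI-M(I+E))=\det(zI-M)\det(I-WE).
\]
Apply the argument principle with the weight $\ell^j/j$. The first factor contributes nothing, since $\ell(\lambda)=0$. For small $E$, the second factor has the single-valued logarithm $-\sum_{r\ge1}\tr((WE)^r)/r$ near $\Gamma$. Integration by parts gives
\[
f_j=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\ell^{\,j-1}}{z}\Bigl(\tr(WE)+\tfrac12\tr(WEWE)\Bigr)dz+O(\|E\|^3).
\]
Since $\lambda\ne0$, we have $\Res(\ell^{\,j-1}W/z)=\Res(\ell^{\,j-1}R)=N^{j-1}\Pi$. Also, $WPWQ=zRMPRQ-WPQ$, so
\[
\Res\bigl(\ell^{\,j-1}\tr(WPWQ)/z\bigr)=\tilde\beta_j(P,Q).
\]
The left-hand side is symmetric in $P,Q$, and \eqref{eq:fE} follows.

The matrix $V(t):=C^*(t)^{-1}C(t,u^*+h)$ solves $\dot V=h(t)B_tV$, $V(0)=I$. Therefore
\[
E=V(T)-I=\int_0^TB_th(t)\,dt+\iint_{s<t}B_tB_sh(s)h(t)\,ds\,dt+O(\|h\|_1^3).
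\]
Substituting this in \eqref{eq:fE} and using the symmetry of $\tilde\beta_j$ gives \eqref{eq:fh}.

By \eqref{eq:ad}, $\frac d{dt}B_t=[A,B]_t$, which is Lipschitz. On an arc where $u^*$ is constant, $B_t$ is the restriction of an entire function. Since $N$, $\Pi$, and $R$ commute with $M$, the second identity in \eqref{eq:ad} gives $\mu_j(t+T)=\mu_j(t)$ and $\beta_j(B_{s+T},B_t)=\beta_j(B_t,B_s)$. This proves the remaining assertions.\done

\subsection{Second-order variations of a measurable control}
Let $F$ be a real function on an $L^1$ neighborhood of $u^*$ in $\U$ such that
\begin{equation}\label{eq:F}
F(u^*+h)=\int_\T mh\,dt+\frac12\iint_{\T^2}K(s,t)h(s)h(t)\,ds\,dt+O(\|h\|_1^3),
\end{equation}
where $m\in C^1(\T)$ and $K$ is continuous and symmetric. Assume also that $F(u^\theta)=F(u)$ whenever both sides are defined.

\begin{Proposition}\label{prop:var}
\begin{itemize}
\item[(a)] $F(u)\le o(\|u-u^*\|_1^2)$ if and only if $u^*$ satisfies the MP for $(m,K)$.
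\item[(b)] The strict MP implies that $F(u)\le-c\dist(u)^2$ near $u^*$, for some $c>0$.
\item[(c)] The converse of (b) holds if $\Sigma$ is finite and nonempty, and $m$ is analytic on each closed arc between consecutive points of $\Sigma$.
\end{itemize}
\end{Proposition}

The passage to measures in Step~2 below follows \cite{CW}. Step~1 is what allows an arbitrary zero set.

{\sl Proof.}
Either bound on $F$, applied to $h=\epsilon(u-u^*)$, gives $\int m(u-u^*)\le0$ for all $u\in\U$. This is \eqref{eq:first}. We may therefore assume \eqref{eq:first} throughout. Then $mh=-|m||h|$ a.e.\ whenever $u^*+h\in\U$.

\emph{Step 1: necessity in (a).}
Let $t\in Z\cap S_+$, let $\Delta$ be a short open interval containing $t$, and let $a>0$. We claim that for all small $\epsilon>0$ there is a function $h$, vanishing outside $\Delta$, such that
\begin{equation}\label{eq:needle}
0\le h\le1-u^*,\qquad\int h=\epsilon a,\qquad\int|m|h\le\frac{\epsilon^2a^2}4\sup_\Delta|\dot m| .
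\end{equation}
Suppose first that $m$ is negative somewhere in $\Delta$. As $m(t)=0$, there is an open subinterval of $\Delta$ on which $m<0$ and which has a zero $t'$ of $m$ as an endpoint. On this subinterval $u^*=-1$. Take $h=2$ on its part of length $\epsilon a/2$ adjacent to $t'$, and $h=0$ elsewhere. The bound $|m(s)|\le|s-t'|\sup_\Delta|\dot m|$ gives \eqref{eq:needle}.

Otherwise $m\ge0$ on $\Delta$, so $m(1-u^*)=0$ a.e.\ on $\Delta$. Since $t\in S_+$, we have $\int_\Delta(1-u^*)>0$. A small multiple of the restriction of $1-u^*$ to $\Delta$ then satisfies \eqref{eq:needle}. This proves the claim. The same claim holds for $t\in Z\cap S_-$, with $1+u^*$ in place of $1-u^*$.

Now let $\xi\neq0$ be critical and let $\eta>0$. Choose disjoint intervals around the points $t$ of its support. Apply the claim in each with $a=|\xi(t)|$, and add the resulting functions with the signs of $\xi(t)$. The sum $h_\epsilon$ satisfies $u^*+h_\epsilon\in\U$. If the intervals are short enough, the continuity of $K$ and $\dot m$ gives, for all small $\epsilon$,
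\begin{equation}\label{eq:lower}
\|h_\epsilon\|_1=\epsilon\sum_t|\xi(t)|,\qquad F(u^*+h_\epsilon)\ge\epsilon^2\bigl(\tfrac12\Omega(\xi)-\eta\bigr).
\end{equation}
As $\eta$ is arbitrary, the bound on $F$ in (a) implies \eqref{eq:second}.

\emph{Step 2: limits of variations.}
Suppose that $u^*+h_i\in\U$, that $0<\epsilon_i:=\|h_i\|_1\to0$, and that
\begin{equation}\label{eq:seq}
\liminf_{i\to\infty}\epsilon_i^{-2}F(u^*+h_i)\ge c\ge0 .
\end{equation}
Let $h_i^\pm$ be the positive and negative parts of $h_i$. Along a subsequence, $h_i^\pm/\epsilon_i$ converge weakly-$*$ to nonnegative measures $\nu_\pm$, with $\nu_+(\T)+\nu_-(\T)=1$. We have $h_i^\pm\le1\mp u^*$, and \eqref{eq:F} and \eqref{eq:seq} give $\int|m||h_i|=O(\epsilon_i^2)$. Hence $\nu_\pm$ is supported in $Z\cap S_\pm$.

Let $Z_1$ be the set of simple zeros of $m$. Its points are isolated in $Z$ and belong to $\Sigma$, and it is at most countable. Let $\Delta$ be a short interval around $t\in Z_1$ whose closure contains no other zero. In $\Delta$, the functions $h_i^+$ and $h_i^-$ are supported on opposite sides of $t$. A function $g$ on $\R_+$ with $0\le g\le2$ satisfies $\int sg(s)\,ds\ge\frac14(\int g)^2$. Writing $\nu_\pm(t)$ for the mass at $t$, we obtain
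\[
\liminf_{i\to\infty}\epsilon_i^{-2}\int_\Delta|m||h_i|\ge\tfrac14\bigl(\nu_+(t)^2+\nu_-(t)^2\bigr)\inf_\Delta|\dot m| .
\]
Sum this over finitely many points of $Z_1$, shrink the intervals, and then exhaust $Z_1$. With $\nu:=\nu_+-\nu_-$, equations \eqref{eq:F} and \eqref{eq:seq} yield
\begin{equation}\label{eq:limit}
\iint K\,d\nu\,d\nu-\frac12\sum_{t\in Z_1}|\dot m(t)|\bigl(\nu_+(t)^2+\nu_-(t)^2\bigr)\ge2c .
\end{equation}

\emph{Step 3: sufficiency in (a).}
If the bound in (a) fails, then \eqref{eq:seq} holds for some sequence with $c>0$. The set $Z_0:=Z\setminus Z_1=\{m=\dot m=0\}$ is closed. Approximate the restriction of $\nu_\pm$ to $Z_0$ weakly-$*$ by nonnegative measures with finite support in $Z_0\cap S_\pm$. Approximate the restriction of $\nu$ to $Z_1$ by its restrictions to finite sets. Together these give critical directions $\xi_r$, viewed as atomic measures of bounded total variation, that converge weakly-$*$ to $\nu$. Since $\dot m=0$ on $Z_0$ and $\nu(t)^2\le\nu_+(t)^2+\nu_-(t)^2$, inequality \eqref{eq:limit} gives $\liminf_r\Omega(\xi_r)\ge2c>0$. Thus \eqref{eq:second} fails.

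\emph{Step 4: proof of (b).}
Here $Z$ is finite, $Z_1=\Sigma$, and $u^*$ is bang-bang. Let $\Delta_0$ be a short interval centered at $t_0$ whose closure contains no other zero. We first show that, for some $c>0$,
\begin{equation}\label{eq:slice}
F(u^*+h)\le-c\|h\|_1^2\quad\text{for all small admissible }h\text{ with }\int_{\Delta_0}h=0 .
\end{equation}
If $\Sigma$ is empty, the integral constraint is omitted. If \eqref{eq:slice} fails, there is a sequence that satisfies the constraint and \eqref{eq:seq} with $c=0$. The limit $\nu$ is itself a critical direction, and the constraint gives $\nu(t_0)=0$. Inequality \eqref{eq:limit} becomes
\[
\Omega(\nu)\ge\sum_{t\in\Sigma}|\dot m(t)|\,\nu_+(t)\nu_-(t).
\]
The strict MP forces $\nu=0$. Then $\nu_+=\nu_-$ is supported in $\Sigma$, and the last inequality gives $\nu_\pm=0$. This contradicts $\nu_+(\T)+\nu_-(\T)=1$, and proves \eqref{eq:slice}.

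It remains to remove the constraint when $\Sigma\neq\emptyset$. For small $\theta$ we have $\int_{\Delta_0}((u^*)^\theta-u^*)=\pm2\theta$, with a fixed sign. Replacing $(u^*)^\theta$ by $u^\theta$ changes this integral by at most $\|u-u^*\|_1$. So for $u$ near $u^*$, the intermediate value theorem gives $\theta$ with $|\theta|\le\|u-u^*\|_1$ and $\int_{\Delta_0}(u^\theta-u^*)=0$. The control $u^\theta$ is near $u^*$, and \eqref{eq:slice} gives $F(u)=F(u^\theta)\le-c\dist(u)^2$.

\emph{Step 5: proof of (c).}
Now $u^*$ is bang-bang with $k\ge2$ switchings on $\T$. Let $h$ be a small admissible variation that vanishes on a fixed neighborhood of one switching time. Let $(u^*)^\theta$ be a shift closest to $u^*+h$. It is within $2\|h\|_1$ of $u^*$, so $\theta$ can be taken small after subtracting a period of $u^*$. Then $\|(u^*)^\theta-u^*\|_1=2k|\theta|$. Integrating over the neighborhood where $h=0$ gives $\dist(u^*+h)\ge2|\theta|$. By the triangle inequality,
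\[
\|h\|_1\le(k+1)\dist(u^*+h).
\]
For such $h$, the bound in (b) thus implies $F(u^*+h)\le-c(k+1)^{-2}\|h\|_1^2$. Comparing with \eqref{eq:lower}, we get $\Omega(\xi)<0$ for every critical $\xi\ne0$ that vanishes at a point of $\Sigma$. The MP itself holds by (a).

Suppose that $\dot m(t)=0$ at some $t\in\Sigma$. Let $h$ be the difference of the two functions that Step~1 provides at $t$, for $S_+$ and for $S_-$, with $a=1$. Their product is zero because $u^*$ is bang-bang, so $\|h\|_1=2\epsilon$ and $\int h=0$. For any $\eta>0$, a short enough $\Delta$ gives $F(u^*+h)\ge-\eta\epsilon^2$ for small $\epsilon$. This is a contradiction, since $h$ vanishes near the other switching times. Hence $\dot m\ne0$ on $\Sigma$. In particular, $m$ does not vanish identically on any of the $k$ arcs, and analyticity implies that $Z$ is finite.\done

\subsection{Proof of Thm.~\ref{thm:main}}
For $u=u^*+h$ near $u^*$, let $z_l=x_l+\mathrm iy_l$ and $f_j$ be as in Prop.~\ref{prop:eig}. Define
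\begin{align*}
F_1&:=\re f_1=\sum_lx_l,\\
F_2&:=\re f_2-\tfrac12F_1^2=-\sum_{l<l'}x_lx_{l'}-\tfrac12\sum_ly_l^2 .
\end{align*}
These functions depend only on the eigenvalues of $C(T,u)$, so they are invariant under shifts. By \eqref{eq:fh}, $F_j$ has the expansion \eqref{eq:F} with $(m,K)=(m_j,K_j)$.

Since $u^*$ is locally optimal and $|\lambda|=\rho^*$, we have $x_l\le0$ for all $l$ when $u\in\U$ is near $u^*$. Hence $F_1\le0$ and $F_2\le0$, and Prop.~\ref{prop:var}(a) gives the MP for both pairs.

Furthermore, $\sum|x_l|=-F_1=O(\|h\|_1)$ and $\sum y_l^2=\sum x_l^2-2\re f_2=O(\|h\|_1)$. Thus $\im f_2=\sum x_ly_l$, and each $f_j$ with $j\ge3$, is $O(\|h\|_1^{3/2})$. Take $h=\epsilon(u-u^*)$ in \eqref{eq:fh} and let $\epsilon\to0$. It follows that $\im\mu_2$, and each $\mu_j$ with $j\ge3$, has zero integral against $u-u^*$ for every $u\in\U$. This proves \eqref{eq:ident}.\done

\subsection{Proof of Corollary~\ref{cor}}
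(a) As in \cite{HM}, add $\epsilon\alpha_i$ to the length of the $i$th arc. The transition matrix becomes $M\exp(\epsilon\alpha_kG_k)\cdots\exp(\epsilon\alpha_1G_1)$. With $X=X(\alpha)$ and $Y=Y(\alpha)$, this is $M(I+E)$, where
\[
E=\epsilon X+\tfrac{\epsilon^2}2(X^2+Y)+O(\epsilon^3).
\]
By \eqref{eq:fE},
\[
f_1=\epsilon\tr(\Pi X)+\tfrac{\epsilon^2}2\bigl(\tr(\Pi Y)+\beta_1(X,X)\bigr)+O(\epsilon^3).
\]
On the other hand, $t_i$ moves by $\epsilon(\alpha_1+\dots+\alpha_i)$. Let $\xi(t_i):=2r_i(\alpha_1+\dots+\alpha_i)$ for $1\le i<k$, and let $\xi=0$ elsewhere. This is a critical direction, and \eqref{eq:first} and \eqref{eq:F} give $F_1=\frac{\epsilon^2}2\Omega(\xi)+o(\epsilon^2)$. Comparing the two expansions shows that $\re\tr(\Pi X)=0$, and that the left-hand side of \eqref{eq:bang} equals $\Omega(\xi)\le0$.

(b) Let $s<t$ be close. By the symmetry of $\tilde\beta_1$,
\[
K_1(s,s)+K_1(t,t)-2K_1(s,t)=\re\bigl(\beta_1(B_t-B_s,B_t-B_s)+\tr(\Pi[B_t,B_s])\bigr).
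\]
Since $B_t=B_s+(t-s)[A,B]_s+O((t-s)^2)$, the right-hand side is $(t-s)\kappa(s)+O((t-s)^2)$.

Suppose that $t_*$ is a non-isolated point of $\Sigma$ with $\kappa(t_*)>0$. For $s<t$ in $\Sigma$, apply \eqref{eq:second} with $\xi(t)=1$, $\xi(s)=-1$, and $\xi=0$ elsewhere. As $s,t\to t_*$, this gives
\begin{equation}\label{eq:slopes}
|\dot m_1(s)|+|\dot m_1(t)|\ge(2\kappa(t_*)+o(1))(t-s).
\end{equation}
Zeros of $m_1$ accumulate at $t_*$, so $\dot m_1(t_*)=0$. By \eqref{eq:slopes}, all other points of $\Sigma$ near $t_*$ are simple zeros. Each is isolated in $\Sigma$, and $u^*$ changes sign there. Hence, for both $r=1$ and $r=-1$, there are arcs $(s,t)$ shrinking to $t_*$, with endpoints in $\Sigma$, on which $u^*=r$.

By \eqref{eq:ad}, $\ddot m_1=g-u^*\kappa$, where $g(t):=\re\tr(\Pi[A,[A,B]]_t)$ is continuous. On each of these arcs $rm_1\ge0$, with equality at the endpoints, so
\[
|\dot m_1(s)|+|\dot m_1(t)|=-r\int_s^t\ddot m_1=\bigl(\kappa(t_*)-rg(t_*)+o(1)\bigr)(t-s).
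\]
Together with \eqref{eq:slopes}, this gives $-rg(t_*)\ge\kappa(t_*)>0$ for both signs $r$, which is impossible.\done

\subsection{Proof of Thm.~\ref{thm:conv}}
By continuity of the spectrum, for $u$ near $u^*$ the difference $J(u)-J(u^*)$ is the largest of the numbers $\re z_l$, taken over all the dominant eigenvalues. If these eigenvalues are simple, it is the maximum of the corresponding functions $F_1$. Parts (a) and (b) follow by applying Prop.~\ref{prop:var} to each of these finitely many functions.

For (c), positivity gives $|b_{ij}|\le a_{ij}$ for $i\ne j$. Hence $B$ and $C(T,u)$ have the same block triangular form as $A$. Near $u^*$, the cost $J$ is the maximum of the costs of the diagonal subsystems that attain $\rho^*$. It is therefore enough to show that each diagonal block of $M$ is primitive, for then its Perron root is simple and is its only dominant eigenvalue.

Choose $L$ such that $A_\pm+LI\ge0$ entrywise. The Peano--Baker series gives
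\[
e^{LT}M\ge I+\int_0^T(A+u^*B+LI)\,dt .
\]
If $i\ne j$ and $a_{ij}>0$, the nonnegative function $a_{ij}+u^*b_{ij}$ can vanish a.e.\ only if $u^*\equiv1$ or $u^*\equiv-1$. So each diagonal block of $M$ is irreducible and has a positive diagonal, and is thus primitive.

For (d), let $\lambda$ be real with $d=2$. Then $z_1,z_2$ are real or complex conjugate, $F_1=z_1+z_2$, and $F_2=-z_1z_2$. By Prop.~\ref{prop:var}(b), both functions are at most $-c\dist(u)^2$. If $z_1,z_2$ are conjugate, then $\re z_l=F_1/2$. If they are real, they lie in $[-1,0]$ for $u$ near $u^*$, so $z_l\le-z_1z_2=F_2$. In both cases $\re z_l\le-\frac c2\dist(u)^2$, and \eqref{eq:strong} follows.\done

\subsection{Proof of Thm.~\ref{thm:dwell}}
(a) We show that $K_1(t,t)$ is bounded away from zero at the zeros of $m_1$, and then apply \eqref{eq:second} at a single point. Steps~1 and~2 use the standard uniform contraction of positive flows; compare \cite{CGG}. All constants depend only on $A$ and $B$.

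\emph{Step 1: uniform positivity.}
Choose $L$ such that $A_\pm+LI\ge0$. For every control and both signs, $A+uB+LI\ge\frac{1\pm u}2(A_\pm+LI)$. On an interval of length one, one of the functions $\frac{1\pm u}2$ has integral at least $1/2$. For that sign, the transition matrix $\Phi$ over the interval satisfies
\[
\Phi\ge e^{-L}\exp\bigl(\tfrac12(A_\pm+LI)\bigr)\gg0,
\]
by irreducibility. These transition matrices are also uniformly bounded. Hence there is $\delta\in(0,1)$ such that the ratio of any two entries of any such $\Phi$ is at least $\delta$.

Let $T\ge1$ and $u^*\in\U$. Then $M\gg0$, so $\rho^*$ is simple and we can take $v,w\gg0$. For $t\in\R$, let $p(t):=C^*(t)v$ and $q(t)':=w'C^*(t)^{-1}$. Then $q'p=1$ and $m_1=q'Bp$. We have $p(t)\gg0$ for $t\ge0$ and $q(t)\gg0$ for $t\le0$. Since $p(t+T)=\rho^*p(t)$ and $q(t+T)=q(t)/\rho^*$, both vectors are positive for all $t$.

Now $p(t)$ is the image of $p(t-1)$ under a matrix $\Phi$ as above, and $q(t)$ is the image of $q(t+1)$ under the transpose of such a matrix. So the ratio of any two entries of $p(t)$, or of $q(t)$, is at least $\delta$. Thus $p(t)q(t)'$ stays in a fixed compact set of positive rank-one matrices. By \eqref{eq:H} and \eqref{eq:ad}, there are $c,L_1>0$ such that
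\begin{equation}\label{eq:unif}
q(t)'B^2p(t)\ge c\ \text{ whenever }m_1(t)=0,\qquad|\ddot m_1|\le L_1\ \text{ a.e.}
\end{equation}

\emph{Step 2: the diagonal of the kernel.}
Fix $t$, and let $E:=C^*(t)MC^*(t)^{-1}/\rho^*-p(t)q(t)'$. For a solution $x$ of \eqref{eq:bcs} with $u=u^*$, put $y_i:=x_i/p_i$. Over any time interval, $y$ is multiplied by a stochastic matrix. Over an interval of length one, this matrix has entries $\Phi_{ij}p_j/\sum_l\Phi_{il}p_l\ge\delta^2/n$. Hence $\max_iy_i-\min_iy_i$ is nonincreasing, and is multiplied by at most $1-\delta^2$ in each unit of time.

The number $q'x$ is constant in time and is a weighted average of the $y_i$. Since $(Ex(t))_i=p_i(t)(y_i(t+T)-q'x)$, it follows that
\[
\|E\|_\infty\le2\delta^{-1}(1-\delta^2)^{\lfloor T\rfloor}.
\]
Conjugating $(\rho^*I+M)D$ by $C^*(t)$ gives $I-pq'+2E(I-E)^{-1}$, where $p=p(t)$ and $q=q(t)$. So \eqref{eq:simple} yields
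\[
K_1(t,t)=q'B^2p-m_1(t)^2+2q'BE(I-E)^{-1}Bp .
\]
By \eqref{eq:unif}, there is $T_0\ge1$ such that $K_1(t,t)\ge c/2$ whenever $T\ge T_0$ and $m_1(t)=0$.

\emph{Step 3: the dwell time.}
Let $T\ge T_0$, let $u^*$ be locally optimal, and let $m_1(t)=0$. Since $t\in S_+\cup S_-$, there is a nonzero critical direction supported at $t$. Thm.~\ref{thm:main} gives
\[
|\dot m_1(t)|\ge2K_1(t,t)\ge c .
\]
By \eqref{eq:unif} and Taylor's formula, any two zeros of $m_1$ on $\R$ are at least $\tau:=2c/L_1$ apart. By \eqref{eq:first}, $u^*$ is bang-bang with dwell time $\tau$.

\emph{Step 4: stability.}
Let $\mathcal D$ be the set of bang-bang controls on $\R_+$ with dwell time $\tau$. It is compact in $L^1_{\mathrm{loc}}$ and invariant under forward shifts. Suppose that $C(t,u)\to0$ for every $u\in\mathcal D$. The open sets $\{u:\|C(j,u)\|<1/2\}$, $j=1,2,\dots$, cover $\mathcal D$, so finitely many of them do. By iteration, there are $L_2,\gamma>0$ such that $\|C(t,u)\|\le L_2e^{-\gamma t}$ for all $u\in\mathcal D$ and $t\ge0$.

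Apply this to the periodic extension of an optimal control. We get $\rho(C(T,u))\le e^{-\gamma T}$ for all $T\ge T_0$ and \emph{all} $u\in\U$. The bound on the Perron vector in Step~1 gives $\|C(T,u)\|_\infty\le\delta^{-1}\rho(C(T,u))$. Hence \eqref{eq:sw} is GUAS. The opposite implication is immediate.

\medskip
(b) Choose $v,w\gg0$ with $w'v=1$, $w'Bv=0$, and $w'B^2v\le0$, taking the last inequality strict if possible. Let
\[
A:=\Lambda(vw'-I).
\]
For large $\Lambda>0$, the matrices $A\pm B$ have positive off-diagonal entries. Also $Av=0$ and $\rho(\exp(AT))=1$, so the system is not GUAS. To prove that $u\equiv0$ is optimal for every $T$, it is enough to show that every solution of \eqref{eq:bcs} is bounded on $\R_+$.

\emph{Case 1: $w'B^2v=0$.}
By our choice of $v$ and $w$, the linear function $q\mapsto q'B^2v$ on the subspace $\{q:q'Bv=0\}$ is nonnegative near $w$ and zero at $w$. It therefore vanishes on this subspace, so $B^2v$ is a multiple of $Bv$. The span of $v$ and $Bv$ is then invariant under $A$ and $B$, and both $w'A$ and $w'B$ vanish on it. Hence $w'C(t,u)v=1$ for all $t\ge0$ and all $u$. Since $C(t,u)\ge0$ and $v,w\gg0$, the matrices $C(t,u)$ are bounded.

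\emph{Case 2: $w'B^2v=-c<0$.}
We use a change of variables of the Goh type (see, e.g., \cite{ABDL}). Let $\dot\phi=-\Lambda\phi+u$ and $\phi(0)=0$, so that $|\phi|\le1/\Lambda$. For a solution $x$ of \eqref{eq:bcs}, the vector $y:=\exp(-\phi B)x$ satisfies
\[
\dot y=\Lambda\Psi(\phi)y,\qquad\Psi(\phi):=\exp(-\phi B)vw'\exp(\phi B)-I+\phi B .
\]
The function $\Psi$ does not depend on $\Lambda$. As $\phi\to0$,
\[
\Psi(\phi)v=\tfrac{\phi^2}2(B^2v-cv)+O(|\phi|^3),\qquad
\Psi(\phi)\zeta=-\zeta+O(|\phi||\zeta|)\quad\text{if }w'\zeta=0 .
\]
Write $y=av+\zeta$, with $a=w'y$ and $w'\zeta=0$. There is a constant $L_3>0$, independent of $\Lambda\ge1$, such that a.e.
\begin{align*}
\Lambda^{-1}\tfrac d{dt}|a|&\le(-c+L_3|\phi|)\phi^2|a|+L_3|\phi||\zeta|,\\
\Lambda^{-1}\tfrac d{dt}|\zeta|&\le L_3\phi^2|a|-(1-L_3|\phi|)|\zeta| .
\end{align*}
Let $V:=|a|+\frac c{2L_3}|\zeta|$. For large $\Lambda$ these inequalities give
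\[
\dot V\le-\tfrac{c\Lambda}4\phi^2V .
\]
Thus $y$ and $x$ are bounded.

Finally, suppose that $u$ is bang-bang with some dwell time $\tau>0$. There are infinitely many disjoint open intervals of length $\tau$ on which $u$ is constant. On each of them, $\phi$ is the sum of $\pm1/\Lambda$ and a multiple of $e^{-\Lambda t}$. The integral of $\phi^2$ over such an interval is therefore at least a positive constant depending only on $\Lambda$ and $\tau$. Hence $\int_0^\infty\phi^2=\infty$, so $V\to0$ and $x\to0$.\done

\section{Conclusions}
We derived a second-order MP for maximizing the spectral radius of a single-input BCS. It holds for every measurable locally optimal control, with no assumption on the matrices, and it contains the bang-bang and singular conditions of \cite{HM}. For simple dominant eigenvalues, and blockwise for positive systems with $u^*\not\equiv\pm1$, it characterizes optimality up to second order in $L^1$. For irreducible Metzler subsystems, it leads to an exact condition on $B$ for a uniform dwell time on long horizons.

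The converse results do not cover every multiple eigenvalue. For example, they leave open an eigenvalue with several Jordan blocks in a system that is not positive. The strict MP also gives no sufficient condition for controls with singular arcs. Another question is whether Thm.~\ref{thm:dwell} has an analogue for more than two subsystems.

\end{document}
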